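# Variational Learning with Lie Groups in a Nearly Optimal Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural-gradient and Lie group methods are attractive for variational learning because they adapt to the shape of the posterior. Their known global guarantees nevertheless degrade polynomially with its condition number $\kappa$. We show that a Lie group rule with momentum finds the best Gaussian approximation to a strongly log-concave posterior on $\mathbb R^d$, from a cold start, in $\sqrt d$ steps up to logarithmic factors. Each step evaluates one natural gradient. The condition number and the accuracy enter only through logarithms, and the loss need not be smooth. Conversely, every algorithm with polynomial batch size needs $\sqrt{\min\{d,\kappa\}}$ steps up to a logarithmic factor, even when it is given the posterior mode. The upper bound rests on the fact that the Gaussians are both a Lie group orbit and an exponential family.

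## 1. Introduction

Variational learning turns Bayesian inference into optimization over a family of distributions. The Bayesian learning rule of Khan and Rue (2023) uses natural gradients for this purpose, so that the current approximation preconditions its own update. One hopes that such a method is insensitive to ill-conditioning.

Kıral et al. (2023) introduced a Lie group version of the rule (LG-BLR), which preserves the parameter constraints and comes with reparametrized gradients. Kıral et al. (2026) showed that the two rules agree to first order on families that carry both structures. They also explained how momentum and nonlinear operations can be applied in the Lie algebra. They did not address how many steps such rules need.

The basic test case is a Gaussian family and a log-concave posterior. Euclidean and Wasserstein methods have rates polynomial in $\kappa$ (Domke et al., 2023; Diao et al., 2023), and acceleration gives $O(\sqrt\kappa\log(1/\varepsilon))$ steps with exact expectations (Park et al., 2026). The closest work on natural gradients is by Lai and Chen (2026). They prove a global bound of order $\kappa^2\log(1/\varepsilon)$, with $\kappa$ measured in the best linear coordinates. Very near the optimum they obtain order $(d\log\kappa+\log^2\kappa)\log(1/\varepsilon)$, which is sharp for their updates in a range of regimes. Cutting-plane methods (Vaidya, 1996) depend logarithmically on $\kappa$, but take about $d^2$ steps because the covariance has that many entries.

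Our main result, Theorem 7, is a global bound of $\sqrt d$ steps times a polylogarithmic factor. Theorem 8 shows that this is optimal up to logarithms for $\kappa\ge d$. For $\kappa<d$, the same lower bound matches the order $\sqrt\kappa$ of Park et al.

The main difficulty is that a small change of the covariance can move the optimal mean by many standard deviations. We show that the optimal mean moves along a nearly straight line, which momentum can follow. We also show that the whitened Hessian changes little in the Schatten 4-norm along this line. That norm is what a hyperbolic cosine potential requires.

We borrow this potential from robust interior-point methods (Lee and Sidford, 2014; Cohen et al., 2019). Stability of Gaussian-smoothed Hessians under translation was used by Jambulapati et al. (2024), and our curvature estimate is a rank-dependent relative of the spectral bounds of Lai and Chen. The lower bound adapts the chain of Nemirovski (1994), the wall of Bubeck et al. (2019) and the local smoothing of Guzmán and Nemirovski (2015).

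## 2. Background on Gaussian Variational Learning

### 2.1 The Learning Problem

Let $z\sim\mathcal N(0,I_d)$. An element $g=(A,b)$ of the affine group, with $\det A>0$, determines the law $q^g$ of $Az+b$. For a posterior proportional to $e^{-\ell}$, the variational objective is, up to a constant,

$$\mathcal E(g)=\mathbb E\,\ell(Az+b)-\log\det A. \tag{1}$$

**Setup 1 (Convex loss).** Let $0<\varepsilon<1$, and let $K\ge\max\{2,d,1/\varepsilon\}$ be known. Assume that $\ell(\theta)-\frac12|\theta|^2$ is convex and that $|\nabla\ell(\theta)|\le K(1+|\theta|)$ almost everywhere. Write $L=\log K$.

This covers $I\preceq\nabla^2\ell\preceq\kappa I$ whenever $K\ge\max\{\kappa,|\nabla\ell(0)|\}$. It also covers Lipschitz convex data terms with a Gaussian prior. Other temperatures and strong convexity constants reduce to it by rescaling.

### 2.2 The Lie Group Direction

Define

$$y(g)=A^\top\mathbb E[\nabla\ell(Az+b)],\qquad P(g)=A^\top\mathbb E[\nabla\ell(Az+b)z^\top]. \tag{2}$$

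Gaussian integration by parts gives $P=A^\top\mathbb E[\nabla^2\ell]A$, with the Hessian understood as a distribution. So $P$ is symmetric and $P\succeq A^\top A$. The LG-BLR direction is $(\frac12(P-I),y)$, which is the natural gradient written in the Lie algebra (Kıral et al., 2026).

A *step* is one evaluation of (2) at one group element. It returns $\hat y$ and a symmetric $\hat P$, with errors at most $\nu$ in the Euclidean and Frobenius norms.

## 3. A Lie Group Rule with Momentum

### 3.1 Notation for the Rule

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten 4-norms, and $\operatorname{Sym}M=(M+M^\top)/2$. The letters $c,C$ and the exponents $O(1)$ denote absolute constants.

A quantity is *negligible* if it is at most $K^{O(1)}\nu$, with an exponent independent of $\nu$. After all such exponents are fixed, we take $\nu=K^{-C_0}$ with $C_0$ large. Finally, by enlarging $K$, we assume that $K$ exceeds a suitable absolute constant.

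To obtain a starting point, we temper the padded loss

$$\ell_+(\theta)=\ell(\theta)+\tfrac14K^{-9}|\theta|^4$$

through temperatures $1\le\tau\le\tau_0:=(d+2)K^{31}$. From now on, $y$ and $P$ refer to $\ell_+/\tau$. The quartic term has explicit Gaussian moments, so one step for $\ell$ supplies one step for $\ell_+/\tau$ with no larger error.

Let $b(A)$ minimize $b\mapsto\mathbb E\,\ell_+(Az+b)$, and put $P(A)=P(A,b(A))$. Note that $b(A)$ does not depend on $\tau$. We call $A$ *balanced* if $\|P(A)-I\|\le1/5$.

### 3.2 The Update Rule

The first routine is the translation part of LG-BLR.

**Center$(A,b)$.** Repeat $\lceil\log_2(1/\nu)\rceil$ times: take a step, fail if $|\hat y|>1$, and otherwise set $b\leftarrow b-A\hat y$. Then take one more step. If $|\hat y|\le6\nu$, succeed and return $b$ and $\hat P$. Otherwise fail.

The second routine moves the covariance along $A_s=A(I+sX)$ and predicts the mean by momentum. It uses a resolution $s_0=K^{-O(1)}$, fixed in Section 5.1.

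**Advance$(A,b,\hat P,X,\delta)$.** Set $s_-=0$ and $s_+=\delta$. The first trial has $s=s_0$ and $\tilde b=b$. Later trials have

$$s=\min\Big\{2s_-,\frac{s_-+s_+}2\Big\},\qquad \tilde b=b+\frac{s}{s_-}(b_--b). \tag{3}$$

A trial runs Center$(A_s,\tilde b)$. It is accepted if this succeeds, with outputs $b_s,\hat P_s$, and

$$s+\big\langle X,(I+sX)^{-1}\hat P_s-\hat P\big\rangle\le\tfrac34\delta. \tag{4}$$

On acceptance set $(s_-,b_-)=(s,b_s)$. Otherwise set $s_+=s$. When $s_+-s_-\le s_0$, return $(A_{s_-},b_-)$.

**Main loop.** For a small absolute constant $c_2$, put

$$\alpha=\frac{c_2}{L^2},\qquad \omega=\frac{\alpha}{16\sqrt d},\qquad h=\frac{\omega}{100L}.$$

Start from $A=K^{10}I$, $b=0$, $\tau=\tau_0$ and $\lambda=30L$. Repeat the following stage until $\lambda\ge K^2$, and then return $(A,b)$.

1. Set $(b,\hat P)\leftarrow$ Center$(A,b)$.
2. Set $\hat S=\sinh(\lambda(\hat P-I))$ and $X=-\hat S/\|\hat S\|_F$. If $\hat S=0$, take $X=I/\sqrt d$.
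3. Set $(A,b)\leftarrow$ Advance$(A,b,\hat P,X,\alpha/\lambda)$.
4. If $\tau>1$, set $\tau\leftarrow\max\{1,\tau/(1+h)\}$. Otherwise set $\lambda\leftarrow(1+h)\lambda$.

## 4. Two Structures of the Gaussian Family

### 4.1 Convexity in the Group Coordinates

Fix $\tau$ and a balanced $A$. Put $f(x)=\ell_+(Ax+b(A))/\tau$. For $u\in\mathbb R^d$ and symmetric $Z$, define

$$F(u,Z)=\mathbb E f(u+(I+Z)z),\qquad H(u,Z)=\nabla_u^2F(u,Z).$$

The pair $(u,Z)$ represents the group element $(A(I+Z),\,b(A)+Au)$. The argument of $f$ is affine in $(u,Z)$, so $F$ is jointly convex (compare Challis and Barber, 2013). For $\|Z\|\le1/2$ it is smooth, and integration by parts gives

$$\nabla_ZF=\operatorname{Sym}(H(I+Z)),\qquad y=(I+Z)\nabla_uF,\qquad P=(I+Z)H(I+Z). \tag{5}$$

Let $u(Z)$ minimize $F(\cdot,Z)$. Then $u(0)=0$ and $H(0,0)=P(A)$. The following crude bounds are proved in Appendix A.

**Lemma 2.** *There is an absolute constant $C_1$ such that, for $\|Z\|\le1/2$, we have $|u(Z)|\le K^{C_1}$ and $H(u,Z)\succeq K^{-O(1)}I$ for all $u$. On*
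$$\mathcal U=\{(u,Z):|u|\le K^{C_1+1},\ \|Z\|\le1/2\},$$
*the entries of the group element and the first two derivatives of $F$ are bounded by $K^{O(1)}$.*

### 4.2 Log-Convexity in the Natural Parameters

The exponential family structure turns these polynomial bounds into logarithmic ones.

**Lemma 3.**

*(i) For $\|Z\|\le1/2$ and $|w|\le1$,*
$$e^{-CL|w|}H(u(Z),Z)\preceq H(u(Z)+w,Z)\preceq e^{CL|w|}H(u(Z),Z).$$

*(ii) Let $\Pi$ be an orthogonal projection of rank $m\ge1$, and put $k(t)=\operatorname{Tr}(\Pi H(0,t\Pi))$. Then $|k'(t)|\le CL\sqrt m\,k(t)$ for $|t|\le1/10$.*

*Proof.* Suppose that $|\psi|\le B$ and $\psi''\ge-M$ on $[a-R,a+R]$. Taylor's formula at the two endpoints gives

$$|\psi'(a)|\le 2B/R+MR/2. \tag{6}$$

For $\Lambda\succeq0$, convexity of $f$ makes $\mu=\operatorname{Tr}(\Lambda\nabla^2f)$ a positive measure. We have $\operatorname{Tr}(\Lambda H(u,Z))=\int q\,d\mu$, where $q$ is the density of $\mathcal N(u,(I+Z)^2)$.

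Now let $q_a=q_0e^{aT-\zeta(a)}$ be a one-parameter exponential family of such densities, and put $\psi(a)=\log\int q_a\,d\mu$. By Hölder's inequality $\psi+\zeta$ is convex, so $\psi''\ge-\zeta''$. In both applications below, Lemma 2 gives $|\psi|\le CL$.

For (i), take unit vectors $v,e$, let $\Lambda=vv^\top$, and let $q_a=\mathcal N(u(Z)+ae,(I+Z)^2)$ for $|a|\le2$. Then $\zeta''=|(I+Z)^{-1}e|^2\le4$. By (6) with $R=1$, we have $|\psi'|\le CL$ on $[-1,1]$. Integrating proves (i).

For (ii), take $\Lambda=\Pi$ and $q_a=\mathcal N(0,(I+a\Pi)^{-1})$ for $|a|\le1/2$. Here $\zeta(a)=-\frac m2\log(1+a)$, so $\zeta''\le2m$. By (6) with $R=1/(4\sqrt m)$, we have $|\psi'|\le CL\sqrt m$ for $|a|\le1/4$. The substitution $a=(1+t)^{-2}-1$ proves (ii). ∎

By (i), we can fix $r=c/L$ such that

$$\|H(u(Z),Z)-I\|\le\tfrac15\quad\Longrightarrow\quad\|H(u,Z)-I\|\le\tfrac12\ \text{ whenever }|u-u(Z)|\le r. \tag{7}$$

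**Lemma 4.** *Let $A$ be balanced.*

*(i) If $|A^{-1}(b-b(A))|\le r$, then Center$(A,b)$ succeeds.*

*(ii) Suppose that Center starts at $(u,Z)$ with $\|Z\|\le1/2$ and $|u|\le3K^{C_1}$. Then it stays in $\mathcal U$. If it succeeds, its outputs differ negligibly from $u(Z)$ and $P(A(I+Z))$.*

*Proof.* In (i) the update is $u\leftarrow u-\hat y$, with $y=\nabla_uF(u,0)$. By (7), $|u_{j+1}|\le|u_j|/2+\nu$. The iterates therefore stay in the ball of radius $r$, where $|\hat y|\le1$. At the end, $|u|\le3\nu$ and hence $|\hat y|\le6\nu$.

In (ii), each of the $O(L)$ updates moves $u$ by at most $3/2$. Success implies $|\nabla_uF|\le14\nu$, and the conclusion follows from Lemma 2 and (5). ∎

### 4.3 Moving the Covariance Along a Line

Assume now that $\|P(A)-I\|\le1/10$, and let $X$ be symmetric with $\|X\|_F=1$. For $0\le s\le1/2$, put $u_s=u(sX)$ and

$$\Gamma(s)=F(u_s,sX),\qquad \sigma(s)=\Gamma'(s)-\Gamma'(0),\qquad \rho(s)=s+\sigma(s).$$

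The function $\Gamma$ is convex, being a partial minimum of a convex function. It is smooth by the implicit function theorem. Hence $\sigma\ge0$ and $\rho$ is increasing. Since $\nabla_uF(u_s,sX)=0$, equation (5) gives

$$\rho(s)=s+\big\langle X,(I+sX)^{-1}P(A_s)-P(A)\big\rangle. \tag{8}$$

Thus the left side of (4) estimates $\rho(s)$.

**Proposition 5.** *There are absolute constants $c_1,C_2$ with the following property. Let $\delta\le c_1/L$, $s>0$ and $\rho(s)\le\delta$.*

*(i) The matrix $A_s$ is balanced, and $D=P(A_s)-P(A)$ satisfies*
$$\|D\|_4\le C_2L\delta,\qquad \langle X,D\rangle\ge\rho(s)/2.$$

*(ii) For $s/2\le s'\le s$, we have $\big|u_s-\frac{s}{s'}u_{s'}\big|\le4\delta$.*

*Proof.* We take $c_1$ small, and in particular $10\delta\le r$. Write $P=P(A)$ and $\Delta=\nabla_ZF(u_s,sX)-P$. Then $\sigma(s)=\langle X,\Delta\rangle$ and $s\sigma(s)\le\delta^2$.

We first bound $\Delta$ by testing it against projections. Let $\Pi$ have rank $m$, and put

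$$\varphi(t)=F(0,t\Pi),\qquad t_0=\delta L^{-1/2}m^{-3/4}.$$

By (5), $\varphi'(t)=(1+t)k(t)$. We have $k(0)\le2m$ and $L\sqrt m\,t_0\le1$. Lemma 3(ii) therefore gives $k\le Cm$ and $\varphi''\le CLm^{3/2}$ on $[-t_0,t_0]$. Consequently, for $t=\pm t_0$,

$$\varphi(t)\le\Gamma(0)+t\langle P,\Pi\rangle+C\delta^2.$$

On the other hand, $F$ lies above its tangent plane at $(u_s,sX)$, where its $u$-gradient vanishes. Together with $\Gamma(s)\ge\Gamma(0)+s\Gamma'(0)$, this gives

$$\varphi(t)\ge\Gamma(s)-s\Gamma'(s)+t\langle P+\Delta,\Pi\rangle\ge\Gamma(0)-\delta^2+t\langle P+\Delta,\Pi\rangle.$$

Comparing the two bounds for both signs of $t$ yields

$$|\langle\Delta,\Pi\rangle|\le C\delta\sqrt L\,m^{3/4}.$$

Choose $\Pi$ to project onto leading eigenvectors of $\Delta$ or of $-\Delta$. It follows that the $m$-th largest positive eigenvalue of either matrix is at most $C\delta\sqrt L\,m^{-1/4}$. Summing fourth powers and using $d\le K$, we get

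$$\|\Delta\|_4\le C\delta\sqrt L\,(1+\log d)^{1/4}\le CL\delta. \tag{9}$$

Let $H_s=H(u_s,sX)$. By (5),

$$H_s+s\operatorname{Sym}(H_sX)=P+\Delta,\qquad D=\Delta+s\operatorname{Sym}(H_sX)+s^2XH_sX.$$

Since $s\le\delta$, the first identity and (9) give $\|H_s\|\le2$ and then $\|H_s-I\|\le1/5$, provided $c_1$ is small. The second identity gives $\|D\|_4\le C_2L\delta$, so $A_s$ is balanced. It also gives

$$\langle X,D\rangle=\sigma(s)+s\operatorname{Tr}\big(H_sX(I+sX)X\big)\ge\sigma(s)+s/2.$$

This proves (i).

For (ii), put $\beta=s'/s$. Convexity of $F$ and of $\Gamma$ gives

$$F(\beta u_s,s'X)\le\beta\Gamma(s)+(1-\beta)\Gamma(0)\le\Gamma(0)+s'\Gamma'(s)\le\Gamma(s')+s'\sigma(s)\le\Gamma(s')+\delta^2.$$

As $\rho(s')\le\delta$, the proof of (i) shows that $\|H_{s'}-I\|\le1/5$. By (7) and convexity, every $u$ satisfies

$$F(u,s'X)-\Gamma(s')\ge\tfrac14\min\{|u-u_{s'}|,r\}^2.$$

Since $2\delta<r$, we obtain $|\beta u_s-u_{s'}|\le2\delta$. Dividing by $\beta\ge1/2$ proves (ii). ∎

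## 5. The Number of Steps

### 5.1 The Line Search

By Lemma 2, both $u_s$ and $\rho(s)$ are $K^{O(1)}$-Lipschitz in $s$. We fix $s_0=K^{-O(1)}$ so that each varies by at most $K^{-3}/4$ on any interval of length $s_0$.

**Proposition 6.** *Let $\|P(A)-I\|\le1/10$, $\|X\|_F=1$ and $K^{-3}\le\delta\le c_1/L$. Let $b,\hat P$ come from a successful run of Center at $A$. Then Advance takes $O(L^2)$ steps, all within $\mathcal U$. It returns some $A_s$ and a negligibly inexact value of $b(A_s)$, and $D=P(A_s)-P(A)$ satisfies*

$$\|D\|_4\le C_2L\delta,\qquad\langle X,D\rangle\ge\delta/8. \tag{10}$$

*Proof.* By induction and (3), every trial starts with $|u|\le3K^{C_1}$, so Lemma 4(ii) applies. After an accepted trial, the stored mean thus has negligible error, and $\rho(s)\le\delta$ by (4) and (8). Errors do not accumulate, because every acceptance certifies its own output.

Conversely, every trial with $\rho(s)\le\delta/2$ is accepted. Indeed, its starting point is within $5\delta$ of $u_s$. For the first trial this follows from the choice of $s_0$, and for later ones from (3) and Proposition 5(ii). In the coordinates of the balanced matrix $A_s$, this distance is at most $10\delta\le r$. So Center succeeds by Lemma 4(i), and (4) holds.

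In particular, the first trial is accepted. Since $\rho(\delta)\ge\delta$, the search maintains $\rho(s_-)\le\delta$ and $\rho(s_+)\ge\delta/2$. Every later trial either doubles $s_-$ or at least halves $s_+-s_-$. There are therefore $O(L)$ trials, each of $O(L)$ steps. At termination $\rho(s_-)\ge\delta/4$, and Proposition 5(i) gives (10). ∎

### 5.2 The Potential

Put $E=\lambda(P(A)-I)$ and $\Phi=\operatorname{Tr}\cosh E$. We claim that, initially and after every stage,

$$\Phi\le6d,\qquad |A^{-1}(b-b(A))|\le r. \tag{11}$$

The first inequality implies $\|E\|\le\log(12d)\le3L$. Since $\lambda\ge30L$, it follows that $\|P(A)-I\|\le1/10$.

For the initial state, write $b=K^{10}u$. The quartic part of $\ell_+/\tau_0$ becomes $|u+z|^4/(4(d+2))$. Its expectation has gradient zero at $u=0$, and has Hessian

$$I+\frac{|u|^2I+2uu^\top}{d+2}\succeq I.$$

For $|u|\le1$, the contribution of $\ell/\tau_0$ to each of $y$ and $P$ has norm at most $K^{21}(2+\sqrt d)/\tau_0\le K^{-10}$. Hence the optimal mean has $|u|\le K^{-10}$, and $\|P(A)-I\|\le2K^{-10}$. This gives (11).

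Now assume (11) at the start of a stage. Center succeeds by Lemma 4, and Proposition 6 applies with $\delta=\alpha/\lambda$. Let $S=\sinh E$. Since $\lambda\le K^2$ and $e^{\|E\|}\le K^3$, the difference $\hat S-S$ is negligible. By (10) and the choice of $X$,

$$\lambda\langle S,D\rangle\le-\frac\alpha8\|S\|_F+\text{negligible}.$$

Choose $c_2$ so small that $C_2^2c_2\le1/16$ and $\lambda\|D\|\le1$. The Golden–Thompson inequality states that $\operatorname{Tr}e^{U+V}\le\operatorname{Tr}(e^Ue^V)$ for symmetric $U,V$. Apply it to $\pm(E+\lambda D)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. The potential $\Phi'$ after Advance then satisfies

$$\Phi'\le\Phi+\lambda\langle S,D\rangle+\lambda^2\operatorname{Tr}(\cosh(E)D^2).$$

The Schatten 4-norm enters through the last term. By Cauchy–Schwarz and (10), that term is at most

$$\lambda^2\|\cosh E\|_F\|D\|_4^2\le\frac\alpha{16}\big(\|S\|_F+\sqrt d\big).$$

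We also have $\Phi\le d+\sqrt d\,\|S\|_F$. Absorbing the negligible term, we obtain

$$\Phi'\le\Phi-\frac\alpha{16}\|S\|_F+\frac\alpha8\sqrt d\le(1-\omega)\Phi+3\omega d\le6d\,(1-\omega/2).$$

It remains to change $\tau$ or $\lambda$, neither of which moves $b(A)$. Cooling happens only while $\lambda=30L$, and it multiplies $P(A)$ by a factor in $[1,1+h]$. It therefore moves each eigenvalue of $E$ by at most $36Lh$. Increasing $\lambda$ moves each eigenvalue by at most $3Lh$. In both cases the potential grows by a factor of at most $e^{36Lh}\le e^{\omega/2}$, so it remains at most $6d$. The mean has negligible error by Proposition 6. This proves (11).

### 5.3 Assembling the Bounds

Since $\log\tau_0=O(L)$, there are $O(L/h)=O(\sqrt d\,L^4)$ stages, each of $O(L^2)$ steps. At the end, $\tau=1$ and $\lambda\ge K^2$. So $P=P(A)$ satisfies

$$\|P-I\|_F^2\le d\,(3L/K^2)^2\le\varepsilon/4.$$

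Let $\mathcal E_+$ be the objective (1) for $\ell_+$. Every nondegenerate Gaussian is represented by $(AM,b(A)+Au)$ for some $M\succ0$ and some $u$. By convexity of $F$,

$$
\begin{aligned}
\mathcal E_+(AM,b(A)+Au)-\mathcal E_+(A,b(A))&\ge\langle P,M-I\rangle-\log\det M\\
&\ge d-\operatorname{Tr}P+\log\det P\ \ge\ -\|P-I\|_F^2.
\end{aligned}
$$

The error in the mean is negligible, so the output is $\varepsilon/2$-optimal for $\mathcal E_+$.

To remove the padding, let $(A_*,b_*)$ minimize $\mathcal E$. Stationarity and strong convexity give $A_*^\top A_*\preceq I$ and $|b_*|\le|\mathbb E\nabla\ell(A_*z)|\le2K^{3/2}$. Thus $\mathbb E|A_*z+b_*|^4\le81K^6$, and the padding raises the optimal value by at most $\varepsilon/2$. Since $\mathcal E\le\mathcal E_+$, the output is $\varepsilon$-optimal for $\mathcal E$.

Finally, suppose that (2) is estimated by Monte Carlo. As long as all earlier estimates were accurate, Lemma 2 bounds the queried group element by $K^{O(1)}$. A single sample then has second moment $K^{O(1)}$. Chebyshev's inequality and a union bound over the steps control the probability of a first inaccurate estimate.

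We have proved the main theorem.

**Theorem 7.** *There is an absolute constant $C_0$ such that the following holds under Setup 1. Given steps with error at most $K^{-C_0}$, the rule of Section 3.2 returns $g$ with*
$$\mathcal E(g)\le\min\mathcal E+\varepsilon$$
*after $O(\sqrt d\,\log^6K)$ steps. If each step averages $K^{O(1)}/p$ reparametrized gradient samples, the conclusion holds with probability at least $1-p$.*

### 5.4 Optimality

Consider any randomized algorithm that proceeds in rounds and returns a Gaussian. In each round it may evaluate $\ell$ and all its derivatives at $Q$ points, chosen using the earlier answers. A Monte Carlo step is one such round. The following is proved in Appendix B.

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $\min\{d,\kappa\}\ge C\log(2dQ)$, and suppose that the algorithm uses at most*
$$c\sqrt{\min\{d,\kappa\}/\log(2dQ)}$$
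*rounds. Then there is a smooth $\ell$, with $I\preceq\nabla^2\ell\preceq\kappa I$ and $\nabla\ell(0)=0$, for which the output satisfies $\mathcal E(g)\ge\min\mathcal E+c\min\{d,\kappa\}$ with probability at least $9/10$.*

The mode is at the origin, so this cost does not come from locating it.

### 5.5 A Closing Remark on Momentum

Kıral et al. (2026) describe three kinds of momentum, coming from the exponential, mixture and left-invariant connections. The prediction (3) uses a fourth. Viewed as a matrix, the trial point is $g_-+\beta(g_--g)$, where $g$ starts the stage, $g_-$ is the last accepted element and $0<\beta\le1$. This is the flat connection inherited from the space of affine maps. The expected loss is convex along its geodesics, and that convexity is what proves Proposition 5(ii).

## 6. Discussion

For strongly log-concave posteriors with $\kappa\ge d$, Gaussian variational learning takes $\sqrt d$ steps up to logarithmic factors. The LG-BLR direction carries enough information to attain this bound, and access to higher derivatives cannot improve it.

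Our rule adds tempering, a spectral transformation and a line search to LG-BLR. We make no claim about the version with a constant step size and constant momentum, or about nonconvex losses. We have not optimized the logarithmic exponent or the batch size. Some polynomial dependence of the batch size on $\kappa$ is unavoidable, since Park et al. (2026) show that $\kappa^{1-o(1)}$ point evaluations can be necessary in total.

## Appendix A. The Polynomial Bounds

We prove Lemma 2. Since $P(A)\succeq A^\top A/\tau$, a balanced $A$ has $\|A\|^2\le2\tau_0$. For any $A'$ with $\|A'\|\le K^{O(1)}$, strong convexity gives

$$|b(A')|\le|\mathbb E\nabla\ell_+(A'z)|\le K^{O(1)}.$$

For a unit vector $v$, equation (2) gives

$$\tfrac12\le\tau\,v^\top P(A)v=\mathbb E\big[(Av\cdot\nabla\ell_+(Az+b(A)))\,(v\cdot z)\big]\le K^{O(1)}|Av|.$$

So $\|A^{-1}\|\le K^{O(1)}$. This bounds $u(Z)=A^{-1}\big(b(A(I+Z))-b(A)\big)$. It also gives $H\succeq A^\top A/\tau\succeq K^{-O(1)}I$ and bounds the group elements in $\mathcal U$.

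Finally, $|\nabla f(x)|\le K^{O(1)}(1+|x|)^3$. The first derivatives of $F$ are integrals of $\nabla f(x)$ against the density of $\mathcal N(u,(I+Z)^2)$, possibly multiplied by an entry of $(I+Z)^{-1}(x-u)$. The second derivatives are obtained by differentiating these explicit weights. All of them are therefore bounded by $K^{O(1)}$ on $\mathcal U$. ∎

## Appendix B. The Lower Bound

### B.1 A Hidden Chain

Put

$$B=e^{24},\qquad m=\lfloor\min\{d-1,\kappa/B^2\}\rfloor,\qquad T=4\sqrt{\log(20dQ)},\qquad N=\Big\lfloor\frac{\sqrt m}{24T}\Big\rfloor.$$

By taking $C$ large, we may assume that $N\ge2$, that $T\ge7$, and that $m$ exceeds any given absolute constant. It suffices to show that $N-1$ rounds leave an excess of at least $m$ with probability $9/10$.

Let $v_1,\dots,v_N$ be uniformly random orthonormal vectors in $\mathbb R^m$. Write $x_{>k}$ for the component of $x\in\mathbb R^m$ orthogonal to $v_1,\dots,v_k$, and put $R_k(x)=\sqrt{1+|x_{>k}|^2/m}$. Define

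$$W_k(x)=\max\Big\{w_0+\frac{w\cdot x}{\sqrt m}\ :\ w_0\ge0,\ \ w_0^2+|w|^2\le1,\ \ |w\cdot v_i|\le\frac T{\sqrt m}\text{ for }i\le k\Big\},$$

$$n_i(x)=3-\frac{v_i\cdot x+8Ti}{\sqrt m},\qquad \phi=\max\{W_N,n_1,\dots,n_N\}.$$

At $x^*=\sqrt m\sum_iv_i$ we have $\phi(x^*)\le2$.

For $k<N$, call $x$ *$k$-generic* if $|v_j\cdot x|\le TR_k(x)$ for all $j>k$. We claim that at such a point

$$\phi(x)=\phi_k(x):=\max\{W_k,n_1,\dots,n_{k+1}\}(x)\ge\tfrac52. \tag{12}$$

A maximizer for $W_k(x)$ has $(w_0,w_{>k})$ proportional to $(1,x_{>k}/\sqrt m)$. By genericity it satisfies the remaining constraints, so $W_N(x)=W_k(x)\ge R_k(x)$. There are now two cases.

- If $R_k\ge4$, then $n_j\le3+R_k/4\le R_k$ for all $j>k$.
- If $R_k\le4$, then $|v_j\cdot x|\le4T$ for all $j>k$. Hence $n_j\le n_{k+1}$ for these $j$, and $n_{k+1}\ge3-12TN/\sqrt m\ge5/2$.

In both cases (12) follows.

### B.2 A Smooth Loss with a Known Mode

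On points $(\sqrt m\,t,x)\in\mathbb R^{1+m}$, with $t_+=\max\{t,1\}$, define

$$\chi=t_+\,\phi(x/t_+)-\tfrac94t-1,\qquad \psi=\max\{\chi,0\}.$$

The first term of $\chi$ is a maximum of linear functions of $(t_+,x)$ whose $t_+$-coefficients lie in $[0,3]$. So $\chi$ and $\psi$ are convex and $G$-Lipschitz, where $G=3/\sqrt m$. If $x$ is $k$-generic, so is $x/t_+$.

Form the Moreau envelope $\theta\mapsto\min_{\theta'}\{\psi(\theta')+\frac G2|\theta-\theta'|^2\}$, whose minimum is attained within distance 1 of $\theta$. Convolve it with a smooth probability density on the unit ball. The result $\bar\psi$ is smooth and nonnegative, and satisfies $0\preceq\nabla^2\bar\psi\preceq GI$ and $|\bar\psi-\psi|\le5/\sqrt m$. Its value and derivatives at a point depend only on $\psi$ within distance 3.

Regard $\bar\psi$ as a function of the first $m+1$ coordinates of $\mathbb R^d$, and put

$$\ell(\theta)=m\bar\psi(\theta)+\tfrac\mu2|\theta-o|^2,\qquad o=(\sqrt m,0,\dots,0),\qquad \mu=\frac1{B^2N}.$$

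Since $\chi(o)\le-1/4$, the function $\bar\psi$ vanishes near $o$, so $o$ is the mode. The condition number is at most $1+3B^2N\sqrt m\le\kappa$. The change of variables $\theta\mapsto\sqrt\mu(\theta-o)$ gives the normalization of Theorem 8 and preserves objective gaps.

### B.3 What the Algorithm Learns

Fix the randomness of the algorithm. Consider a simulated run in which round $k+1$ is answered by the loss built from $\phi_k$ in place of $\phi$. The queries of that round depend only on $v_1,\dots,v_k$. We treat the output mean as a query in round $N$.

Given $v_1,\dots,v_k$, each later $v_j$ is uniform on the unit sphere of a space of dimension at least $m/2$. For a query in round $k+1$ with $x$-component $x$, the spherical cap bound gives

$$\Pr\big[\,|v_j\cdot x|>\tfrac T2R_k(x)\,\big]\le2e^{-T^2/16}.$$

There are at most $N^2Q$ such events, so with probability at least $9/10$ none occurs. Since $R_k\ge1$ is $m^{-1/2}$-Lipschitz and $T\ge7$, every point within distance 3 of a query in round $k+1$ is then $k$-generic. By (12) and induction over the rounds, the simulated and true runs coincide. In particular, the output mean is $(N-1)$-generic.

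### B.4 The Objective Gap

Up to a constant, the objective is $J(q)=m\,\mathbb E_q\bar\psi+\operatorname{KL}(q\,\|\,\mathcal N(o,I/\mu))$.

Let $q$ be a Gaussian with $(N-1)$-generic mean. Put $\bar t=\mathbb E_qt$, and let $(m-N)s^2$ be the trace of the covariance of $x_{>N}$. Jensen's inequality and (12) give the first bound below. The inequality $W_N(x)\ge|x_{>N}|/\sqrt m$ gives the second:

$$\mathbb E_q\psi\ge\frac{\bar t}4-1,\qquad \mathbb E_q\psi\ge\frac{\mathbb E_q|x_{>N}|}{\sqrt m}-\frac{9\bar t}4-1.$$

Every Gaussian vector $Y$ satisfies $\mathbb E|Y|\ge\sqrt{\operatorname{Tr}\operatorname{Cov}(Y)/3}$, so $\mathbb E_q|x_{>N}|\ge s\sqrt m/2$. Averaging the two bounds with weights $9/10$ and $1/10$ yields $\mathbb E_q\bar\psi\ge s/20-2$.

The divergence is at least that of the marginals on $x_{>N}$. By the arithmetic–geometric mean inequality for the variances, and by $s/20-\log s\ge-2$,

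$$J(q)\ge m\Big(\frac s{20}-2\Big)+(m-N)\Big(\log\frac{B\sqrt N}{s}-\frac12\Big)\ge m\log\sqrt N+7m.$$

For comparison, let $q'$ have mean $(B\sqrt m,Bx^*)$ and covariance $(B/24)^2I$ on the first $m+1$ coordinates. Let it agree with $\mathcal N(o,I/\mu)$ independently on the others. At its mean, $\chi\le-B/4$. With $z\sim\mathcal N(0,I_{m+1})$ and $m$ large, it follows that

$$\mathbb E_{q'}\bar\psi\le\frac B8\,\mathbb E\max\Big\{\frac{|z|}{\sqrt m}-2,\,0\Big\}+\frac5{\sqrt m}\le1.$$

The divergence of $q'$ is at most $(m+1)\log(24\sqrt N)+m$. Hence $J(q')\le m\log\sqrt N+6m$, and $J(q)-J(q')\ge m$.

This gap occurs with probability at least $9/10$ over the vectors $v_i$ and the randomness of the algorithm. It therefore occurs with that probability for some fixed choice of the $v_i$, which proves Theorem 8. ∎
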